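# Dynamic programming for sequential testing: Coupling theorems and the limits of memory management

Claude

*Autonomous unpublished manuscript*

**Abstract:** An *n*-out-of-*n* system with precedence constraints can be tested at minimum expected cost by a dynamic program whose states are the feasible sets of remaining tests. Rostami, Creemers, Wei and Leus limit its memory use by storing two consecutive cardinality layers of the state space $\Phi$. We ask how much a better storage policy could save. We consider all policies that evaluate every transition of the recursion and hold one state per memory record. If such a policy computes each state a bounded number of times on average, then it needs $|\Phi|/n^{O(\sqrt w)}$ records on every network with $n$ tests and width $w$. A construction shows that the exponent has the right order: for fixed $\varepsilon>0$ and $w_0(\varepsilon)\le w\le n^{1-\varepsilon}$, the largest possible saving over the two-layer policy is a factor $n^{\Theta(\sqrt w)}$. The lower bound also holds for the treewidth of the state graph, and hence applies to every finite distributive lattice. The results are asymptotic.

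**Keywords:** sequencing, system testing, dynamic programming, memory management, distributive lattices, treewidth.

## 1 Introduction and related work

Suppose that a machine works only if all of its $n$ components do, and that an inspector examines the components one at a time until a defect turns up. Finding the order with the lowest expected cost is easy under series-parallel precedence constraints [19], but NP-hard under general ones [16]. Rostami et al. [22] solve instances with up to 120 tests by dynamic programming (DP) over the feasible sets of remaining tests. Whenever their DP fails on a benchmark instance, the cause is lack of memory.

A DP value can be deleted once it is no longer needed, so the memory requirement depends on the order of evaluation. Storage schemes for recursions of this kind go back at least to Lawler [18] and Kao and Queyranne [15]. Creemers et al. [6] and Wei et al. [24] group the states by uniformly directed cuts, which are maximal sets of incomparable tests. Rostami et al. [22] group them by cardinality, keep two consecutive groups, and find empirically that this uses less memory.

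That comparison raises a question that, to our knowledge, has not been studied: *on a given precedence network, how far can the two-layer policy be from the best storage policy?* There are only $n+1$ layers, so the policy saves at most a factor $n+1$ over storing the entire state space $\Phi$. An order tailored to the network might conceivably need only $|\Phi|^{1/2}$ records, or fewer.

Existing lower bounds concern special networks. Without precedence constraints the state graph is a hypercube, whose pathwidth and treewidth are $\Theta(2^n/\sqrt n)$ [4, 11]. For parallel chains it is a grid, to which the isoperimetric inequalities of Bollobás and Leader [3] apply. For an arbitrary network of width $w$ (the largest number of pairwise incomparable tests), the only general bound we know is $\Omega(2^w/\sqrt w)$, from a hypercube subgraph. This can be as weak as $|\Phi|^{o(1)}$, because $|\Phi|$ can reach $(1+n/w)^w$. The isoperimetric argument does not carry over, since deleting a single state can cut a general state graph in half.

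A separate line of work trades time for space in permutation problems. Koivisto and Parviainen [17], Dallant and Kozma [7] and Ameli et al. [1] cover the set of all permutations by many small state spaces. They save an exponential factor in memory and pay an exponential factor in time. Their results do not bound the memory needed for the state space of a given network.

Our contributions concern policies that evaluate the whole recursion, as defined in Section 2.

1. On every network, a policy that computes each state $K$ times on average and uses $m$ records satisfies
$$|\Phi|\le 20K^2m\,(n+1)^{12\sqrt{w\ln(4K)}}.$$
For bounded $K$, this gives $m\ge|\Phi|^{1-o(1)}$ whenever $|\Phi|=n^{\omega(\log n)}$.
2. The bound for $K=1$ remains true when $m-1$ is the treewidth of the state graph.
3. On some networks a different evaluation order, without recomputation, beats the two-layer policy by a superpolynomial factor. The worst-case factor is $n^{\Theta(\sqrt w)}$ for fixed $\varepsilon>0$ and $w_0(\varepsilon)\le w\le n^{1-\varepsilon}$.
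4. As a tool, we show that every state space carries a reversible Markov chain that has log-Sobolev constant at least one and changes only $O(w\log n)$ of the $w$ coordinates of a state per unit of time, counted with repetition.

Section 2 defines the model. Section 3 constructs the Markov chain, and Section 4 derives the lower bounds from it. Section 5 gives the matching networks, and Section 6 concludes.

## 2 Problem statement

Let $N$ be a set of $n\ge1$ tests with costs $c_i$ and success probabilities $p_i$, and let $\prec$ be a strict partial order on $N$ of width $w$. A *state* is a set $Y\subseteq N$ such that $i\in Y$ and $i\prec j$ imply $j\in Y$. The set of all states is $\Phi$, and $\xi(Y)$ is the set of minimal tests of $Y$. The minimum expected cost is $G(N)$, where $G(\emptyset)=0$ and
$$G(Y)=\min_{i\in\xi(Y)}\{c_i+p_iG(Y\setminus\{i\})\}.\tag{2.1}$$
The *state graph* has vertex set $\Phi$ and joins $Y$ to $Y\setminus\{i\}$ for each $i\in\xi(Y)$.

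If $Y\subsetneq U$ are states, then a minimal test of $U\setminus Y$ belongs to $\xi(U)$. Hence a descending path leads from any state to any state contained in it.

We describe a storage policy by a *run*, which is a finite sequence of the following operations.

- *Open* a record for a state $Y$, with value $+\infty$ (or $0$ if $Y=\emptyset$).
- *Update* a record of $Y$ with the term of (2.1) for some $i\in\xi(Y)$. This requires that a complete record of $Y\setminus\{i\}$ is present.
- *Discard* a record.

A record of $Y$ is *complete* once it has been updated for every $i\in\xi(Y)$. A run must produce a complete record of $N$, and therefore produces a complete record of every state at some time. The *memory* $m$ of the run is the largest number of records present simultaneously. Its *work factor* $K\ge1$ is the number of openings divided by $|\Phi|$.

This is a version of the pebble game in which partial results may be kept. A run may depend on the network in any way, and planning it is free. The network may already have been tightened by precedence theorems. The model does not cover pruning during the computation or compressing several states into one record.

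Let $m^*$ be the minimum memory of a run with $K=1$. With $\Upsilon^f=\{Y\in\Phi:|Y|=f\}$, the policy of [22] has $K=1$ and memory $m_{\rm lay}=\max_f(|\Upsilon^{f-1}|+|\Upsilon^f|)$. Thus
$$\frac{|\Phi|}{n+1}\le m_{\rm lay}\le|\Phi|.\tag{2.2}$$
We define $\rho(n,w)$ as the maximum of $m_{\rm lay}/m^*$ over all networks with at most $n$ tests and width at most $w$.

**Example:** Take four tests with the single constraint $1\prec4$, as in [22]. The layers have sizes $1,3,4,3,1$, so $m_{\rm lay}=7$. Now order the states lexicographically by $(|Y\cap\{1,4\}|,|Y\cap\{2\}|,|Y\cap\{3\}|)$. Each state depends only on states among the four before it, so $m^*\le5$. □

By Dilworth's theorem [9], we can fix a partition of $N$ into chains $C_1,\dots,C_w$. A state is determined by its coordinates $h_k(Y)=|Y\cap C_k|$. We use the metric
$$\operatorname{dist}(Y,Z)=|\{k:h_k(Y)\ne h_k(Z)\}|.$$
There are $n$ ways to choose a chain together with a different value for its coordinate. For every state $Y$ and real $d\ge0$, it follows that
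$$|\{Z\in\Phi:\operatorname{dist}(Y,Z)\le d\}|\le(n+1)^d.\tag{2.3}$$
Finally, $\mu$ denotes the uniform distribution on $\Phi$.

## 3 Coupling theorems

We construct two uniformly distributed states that are close to each other, but are unlikely to lie together in any given small set. To do so, we repeatedly split the state space according to whether a chosen test remains to be done, and couple the two halves of each split. A potential function tells us which test to choose.

### 3.1 Coupling the two halves of a split

A *cell* is a non-empty family $S=\{Y\in\Phi:U\subseteq Y\subseteq V\}$, where $U,V\subseteq N$. In Sections 3.1 and 3.2, probabilities refer to the uniform distribution on a cell $S$ unless indicated otherwise. Let $x_i$ be the indicator of $i\in Y$, and put
$$q_i=\mathbb E x_i,\qquad v_i=q_i(1-q_i),\qquad \sigma_{ij}=\operatorname{Cov}(x_i,x_j).$$

Test $i$ is *free* if $v_i>0$. A free test splits $S$ into the cells $S_i^0$ and $S_i^1$, on which $x_i=0$ and $x_i=1$, respectively. For every function $F$ on $S$,
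$$\mathbb E_{S_i^1}F-\mathbb E_{S_i^0}F=\operatorname{Cov}(x_i,F)/v_i.\tag{3.1}$$

If $j$ is the $a$-th test from the end of $C_k$, then $x_j=1$ exactly when $h_k\ge a$. We give $j$ the weight
$$\pi_j=\Pr(h_k=a-1)+\Pr(h_k=a).$$
These weights sum to at most $2w$. Moreover, $\pi_j>0$ if $j$ is free: adding $j$ and its successors to a state of $S_j^0$ gives a state of $S$ with $h_k=a$.

The *clusters* of a pair of states $(Y,Y')$ are the connected components of the comparability graph restricted to the symmetric difference $Y\triangle Y'$. To *swap* a cluster $D$ is to replace the pair by $(Y\triangle D,Y'\triangle D)$. This leaves the clusters unchanged. Cluster swapping is a standard device in statistical mechanics; see van den Berg and Steif [2] and Sheffield [23].

**Lemma 1.** *If $Y,Y'\in S$, then each cluster $D$ is contained in $Y\setminus Y'$ or in $Y'\setminus Y$, and swapping it gives two states of $S$.*

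**Proof:** A test $i\in Y\setminus Y'$ is incomparable with a test $j\in Y'\setminus Y$, since $i\prec j$ would force $j\in Y$ and $j\prec i$ would force $i\in Y'$. This proves the first claim.

By symmetry, assume $D\subseteq Y'\setminus Y$. A successor of a test in $D$ lies in $Y'$, and thus lies in $Y$ or in $D$. Hence $Y\cup D$ is a state. If $i\in Y'$ precedes a test of $D$, then $i\notin Y$, and so $i\in D$. Hence $Y'\setminus D$ is a state. Both states lie between $Y\cap Y'$ and $Y\cup Y'$, so they belong to $S$. □

**Lemma 2.** *For every free test $i$ there is a random pair $Y\subseteq Z$, with $Y$ uniform on $S_i^0$ and $Z$ uniform on $S_i^1$, whose expected distance is*
$$\delta_i=\frac1{v_i}\sum_{j\in N}\sigma_{ij}\pi_j.\tag{3.2}$$
*In addition, $\sigma_{ij}\ge0$ for all $i,j\in N$.*

**Proof:** Draw $(Y,Y')$ uniformly from $S_i^0\times S_i^1$. Let $D$ be the cluster containing $i$, and set $Z=Y\cup D$. By Lemma 1, swapping the cluster of $i$ is a bijection from $S_i^0\times S_i^1$ to $S_i^1\times S_i^0$. Therefore $Z$ is uniform on $S_i^1$.

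Since $Y\subseteq Z$, applying (3.1) to $F=x_j$ gives $\sigma_{ij}\ge0$. If $i$ is not free, then $\sigma_{ij}=0$. (This non-negativity is also a case of the FKG inequality [10].)

Now fix a chain $C_k$. Its tests in $Y\triangle Y'$ are pairwise comparable, so it meets at most one cluster. If it meets $D$, then $h_k(Y')>h_k(Y)$. If it meets no cluster, then $h_k(Y')=h_k(Y)$. On the pairs for which it meets a cluster other than $D$, swapping that cluster is an involution within $S_i^0\times S_i^1$ that exchanges $h_k(Y)$ and $h_k(Y')$. Consequently
$$\theta_k:=\Pr(h_k(Z)\ne h_k(Y))=\mathbb E\operatorname{sign}\big(h_k(Y')-h_k(Y)\big).$$

Define $u(a)=\Pr_S(h_k<a)-\Pr_S(h_k>a)$. For two independent states from the same half, the expected sign is zero by symmetry. Hence
$$\mathbb E_{S_i^1}u(h_k)=(1-q_i)\theta_k,\qquad \mathbb E_{S_i^0}u(h_k)=-q_i\theta_k.$$
By (3.1), $\theta_k=\operatorname{Cov}(x_i,u(h_k))/v_i$.

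Finally, $u(a)-u(a-1)=\Pr(h_k=a-1)+\Pr(h_k=a)$, so that $u(h_k)=u(0)+\sum_{j\in C_k}\pi_jx_j$. Summing $\theta_k$ over $k$ gives (3.2). □

**Example (continued):** Take $S=\Phi$, the chains $\{1,4\},\{2\},\{3\}$, and $i=4$. Then $v_4=2/9$, $\sigma_{41}=1/9$, $\sigma_{42}=\sigma_{43}=0$ and $\pi_1=\pi_4=2/3$. Formula (3.2) gives $\delta_4=1$, and indeed only the first chain changes. □

### 3.2 Choosing the test

The distance $\delta_i$ is large when $x_i$ is strongly correlated with many chains. In that case, splitting on $i$ removes much covariance. Reducing covariance by conditioning is the idea behind correlation rounding [21] and localization schemes [5]. Our difficulty is that the weights $\pi_j$ change from cell to cell. The following potential, which we have not seen elsewhere, accounts for this.

For $y>0$ and $r\ge0$, let
$$g(y,r)=y\ln\big(1+\sqrt{r/y}\big),$$
and extend $g$ continuously by $g(0,r)=0$. As the perspective of the concave function $\ln(1+\sqrt z)$, the function $g$ is jointly concave and positively homogeneous. It is therefore superadditive and, being non-negative, non-decreasing in both arguments. We define
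$$r_j=\sum_{l\in N}\sigma_{jl}=\operatorname{Cov}(x_j,|Y|),\qquad \Psi(S)=\sum_{j\in N}g(\pi_j,r_j).$$

Lemma 2 shows that $r_j\ge v_j$. Tests that are not free have $r_j=0$ and contribute nothing to $\Psi$. Since $\sum_jr_j=\operatorname{Var}|Y|\le n^2$, we have
$$0\le\Psi(S)\le g(2w,n^2)\le2w\ln(n+1).\tag{3.3}$$
For a free test $i$, the expected decrease of the potential is
$$\Delta_i=\Psi(S)-(1-q_i)\Psi(S_i^0)-q_i\Psi(S_i^1).$$

**Lemma 3.** *Every cell with at least two states has a free test $i$ with $2v_i^{3/4}\delta_i\le3\sqrt2\,\Delta_i$.*

**Proof:** Such a cell has at least one free test. All sums below range over the free tests. For free $j$, both $\pi_j$ and $r_j$ are positive, so $\gamma_j=\frac{\partial g}{\partial r}(\pi_j,r_j)$ exists and is positive. Using $r_j\ge v_j$, $\pi_j\le1$ and $v_j\le1/4$, we obtain
$$r_j\gamma_j=\frac{\pi_j\sqrt{r_j}}{2(\sqrt{\pi_j}+\sqrt{r_j})}\ge\frac{\pi_j\sqrt{v_j}}{2(\sqrt{\pi_j}+\sqrt{v_j})}\ge\frac{\pi_j\sqrt{v_j}}3.\tag{3.4}$$

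Split on a free test $i$, and average over the two resulting cells with weights $1-q_i$ and $q_i$. The average of the new values of $\pi_j$ is $\pi_j$, because $\pi_j$ is the probability of a fixed event. By the law of total covariance and (3.1), the average of the new values of $r_j$ is $r_j-\sigma_{ij}r_i/v_i$. By concavity, the average of the new $j$-th terms of the potential is at most
$$g\big(\pi_j,\;r_j-\sigma_{ij}r_i/v_i\big)\le g(\pi_j,r_j)-\gamma_j\sigma_{ij}r_i/v_i.$$
It follows that $\Delta_i\ge(r_i/v_i)\sum_j\sigma_{ij}\gamma_j$.

Put $\alpha_i=\pi_ir_i/v_i$. By (3.4), $\alpha_i\gamma_i\ge\pi_i^2/(3\sqrt{v_i})$. The matrix $(\sigma_{ij})$ is symmetric and has non-negative entries, so the arithmetic-geometric mean inequality gives
$$
\begin{aligned}
\sum_i\pi_i\Delta_i
&\ge\sum_{i,j}\sigma_{ij}\,\frac{\alpha_i\gamma_j+\alpha_j\gamma_i}{2}
\ \ge\ \sum_{i,j}\sigma_{ij}\sqrt{\alpha_i\gamma_i\,\alpha_j\gamma_j}\\
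&\ge\frac13\sum_{i,j}\sigma_{ij}\,\pi_i\pi_j\,v_i^{-1/4}v_j^{-1/4}
\ \ge\ \frac{\sqrt2}3\sum_i\pi_i\,v_i^{3/4}\delta_i .
\end{aligned}
$$
The last step uses $v_j^{-1/4}\ge\sqrt2$ and (3.2). All weights $\pi_i$ in these sums are positive, so some free $i$ satisfies $\Delta_i\ge\frac{\sqrt2}{3}v_i^{3/4}\delta_i$. □

### 3.3 Combining the couplings

For a function $f$ on a finite probability space, write $\operatorname{Ent}(f^2)=\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]$. We use two published results, in the form given by Diaconis and Saloff-Coste [8].

**(A) Two-point inequality** [8, Theorem A.2]. Give $\{0,1\}$ the probabilities $1-q$ and $q$, and let $v=q(1-q)>0$. Then every function $F$ satisfies
$$\operatorname{Ent}(F^2)\le\frac{v}{\Lambda(q,1-q)}\,(F(1)-F(0))^2,$$
where $\Lambda(a,b)=(a-b)/(\ln a-\ln b)$ is the logarithmic mean and $\Lambda(a,a)=a$.

**(B) Hypercontractivity** [8, Theorem 3.5]. Consider a finite continuous-time Markov chain with rates $R(Y,Z)$, reversible distribution $\mu$ and semigroup $H_t$. Suppose that every $f$ satisfies
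$$\operatorname{Ent}_\mu(f^2)\le\tfrac12\sum_{Y,Z}\mu(Y)R(Y,Z)(f(Y)-f(Z))^2.$$
Then $\|H_tf\|_{1+e^{4t}}\le\|f\|_2$ for all $t\ge0$, with norms taken with respect to $\mu$. By duality, $\|H_tf\|_2\le\|f\|_{1+e^{-4t}}$.

The logarithmic mean is at least the geometric mean, so
$$\Lambda(q,1-q)=\Lambda\big(\sqrt q,\sqrt{1-q}\big)\,\frac{\sqrt q+\sqrt{1-q}}2\ge\frac{v^{1/4}}2.$$
The constant in (A) is therefore at most $2v^{3/4}$.

The induction in the next proof follows the decomposition method of Jerrum et al. [14], with a coupling between the parts as in Hermon and Salez [12]. Lemma 3 supplies the bound on the total distance.

**Theorem 1.** *For every cell $S$ there are weights $W_S(Y,Z)\ge0$ on $S\times S$ such that*
$$\operatorname{Ent}_S(f^2)\le\sum_{Y,Z}W_S(Y,Z)(f(Y)-f(Z))^2\quad\text{for all }f:S\to\mathbb R,\tag{3.5}$$
$$\sum_{Y,Z}W_S(Y,Z)\operatorname{dist}(Y,Z)\le3\sqrt2\,\Psi(S).\tag{3.6}$$

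**Proof:** We use induction on $|S|$. If $|S|=1$, take $W_S=0$. Otherwise, choose $i$ by Lemma 3 and let $\kappa$ be the distribution of the pair in Lemma 2. Define
$$W_S=(1-q_i)W_{S_i^0}+q_iW_{S_i^1}+2v_i^{3/4}\kappa,$$
where the weights of the two smaller cells are extended by zero.

By induction and Lemma 3, the left side of (3.6) is at most
$$3\sqrt2\,(\Psi(S)-\Delta_i)+2v_i^{3/4}\delta_i\le3\sqrt2\,\Psi(S).$$

To prove (3.5), let $F(b)=(\mathbb E_{S_i^b}f^2)^{1/2}$ for $b\in\{0,1\}$. The definition of entropy gives
$$\operatorname{Ent}_S(f^2)=(1-q_i)\operatorname{Ent}_{S_i^0}(f^2)+q_i\operatorname{Ent}_{S_i^1}(f^2)+\operatorname{Ent}(F^2).$$
The induction hypothesis bounds the first two terms. By (A) and the triangle inequality in $L^2(\kappa)$, the third is at most
$$2v_i^{3/4}(F(1)-F(0))^2\le2v_i^{3/4}\,\mathbb E_\kappa(f(Z)-f(Y))^2.$$
Adding the three bounds gives (3.5). □

**Theorem 2.** *For every network and every $t>0$, there is a random pair of states $(Y,Z)$, each uniform on $\Phi$, such that*
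$$\mathbb E\operatorname{dist}(Y,Z)\le17\,tw\ln(n+1),\tag{3.7}$$
$$\Pr(Y\in B,\ Z\in B)\le\mu(B)^{1+\tanh t}\quad\text{for all }B\subseteq\Phi.\tag{3.8}$$

**Proof:** Consider the Markov chain on $\Phi$ with rates
$$R(U,V)=|\Phi|\,\big(W_\Phi(U,V)+W_\Phi(V,U)\big).$$
The rates are symmetric, so the chain is reversible with respect to $\mu$. Start it in a uniform state $Y$, and let $Z$ be its state at time $t$.

By stationarity, the expected total length of its jumps up to time $t$ is $2t\sum_{U,V}W_\Phi(U,V)\operatorname{dist}(U,V)$. By (3.6) and (3.3), this is at most $12\sqrt2\,tw\ln(n+1)$. The triangle inequality and $12\sqrt2<17$ give (3.7).

Inequality (3.5) for $S=\Phi$ is the hypothesis of (B). Hence
$$\Pr(Y\in B,\ Z\in B)=\langle\mathbf 1_B,H_t\mathbf 1_B\rangle_\mu=\|H_{t/2}\mathbf 1_B\|_2^2\le\mu(B)^{2/(1+e^{-2t})}.$$
The exponent equals $1+\tanh t$. □

## 4 Lower bounds on memory

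A run with little memory divides the state space into small blocks, apart from a small exceptional set. Theorem 2 limits how small these can be.

For states $Y$ and $Z$, let $I(Y,Z)$ be the set of states $U$ with $Y\cap Z\subseteq U\subseteq Y\cup Z$. Every such $U$ satisfies $\operatorname{dist}(Y,U)\le\operatorname{dist}(Y,Z)$.

Let $m,K\ge1$. We call $\Phi$ *$(m,K)$-divisible* if, for every integer $s\ge1$, there are a set $X\subseteq\Phi$ and blocks $B_1,B_2,\ldots\subseteq\Phi$ such that:

- **(D1)** $|X|\le mK|\Phi|/s$;
- **(D2)** $|B_l|\le s$ for all $l$, and $\sum_l|B_l|\le K|\Phi|$;
- **(D3)** any states $Y,Z$ with $I(Y,Z)\cap X=\emptyset$ lie in a common block.

The next lemma cuts a run into phases, a standard step in pebbling arguments such as that of Hong and Kung [13].

**Lemma 4.** *If there is a run with memory $m$ and work factor $K$, then $\Phi$ is $(m,K)$-divisible.*

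**Proof:** Cut the run into phases just before the openings numbered $s+1$, $2s+1$, and so on. There are fewer than $K|\Phi|/s$ cuts. Let $X$ consist of the states that have a record present at some cut, and let $B_l$ consist of the states opened in phase $l$. Then (D1) and (D2) hold. Moreover, each record of a state outside $X$ exists during only one phase.

Suppose that $I(Y,Z)\cap X=\emptyset$. Choose a record of $Y\cup Z$ that becomes complete, and let $l$ be its phase. Follow a descending path from $Y\cup Z$ to $Y$; this path stays in $I(Y,Z)$.

If a state on the path has a record that is opened and completed in phase $l$, then a complete record of the next state is present at some time in that phase. The next state is outside $X$, so its record is also opened and completed in phase $l$. By induction, $Y\in B_l$. The same argument gives $Z\in B_l$. □

**Lemma 5.** *If the state graph has treewidth $m-1$, then $\Phi$ is $(m,1)$-divisible.*

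**Proof:** Root a tree decomposition whose bags have size at most $m$. While more than $s$ vertices remain, choose a deepest node whose subtree has more than $s$ remaining vertices in its bags. Add the bag of that node to $X$, and delete all vertices that occur in the subtree. There are at most $|\Phi|/s$ rounds, which gives (D1).

In each round, the chosen bag separates the remaining vertices in each child subtree from all other remaining vertices. Each child subtree has at most $s$ remaining vertices. Hence every component of the state graph minus $X$ has at most $s$ vertices.

Take these components as the blocks, so that (D2) holds. Any states $Y$ and $Z$ are connected within $I(Y,Z)$ by way of $Y\cup Z$, which gives (D3). □

**Theorem 3.** *On every network with $n$ tests and width $w$, every run with memory $m$ and work factor $K$ satisfies*
$$m\ge\frac{|\Phi|}{20K^2\,(n+1)^{12\sqrt{w\ln(4K)}}}.\tag{4.1}$$
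*Moreover, if $\operatorname{tw}$ is the treewidth of the state graph, then*
$$\min\{m^*,\ \operatorname{tw}+1\}\ge\frac{|\Phi|}{20\,(n+1)^{15\sqrt w}}.\tag{4.2}$$

**Proof:** Since $12\sqrt{\ln4}<15$, Lemmas 4 and 5 reduce both claims to proving (4.1) whenever $\Phi$ is $(m,K)$-divisible. Put $\ell=\ln(n+1)$ and
$$t=\frac1\ell\sqrt{\frac{\ln(4K)}{34w}},\qquad d=34\,tw\ell,\qquad s=\lceil4mK(n+1)^d\rceil.$$
Take $X$ and the blocks for this $s$, and draw $(Y,Z)$ as in Theorem 2.

By (3.7) and Markov's inequality, $\operatorname{dist}(Y,Z)>d$ with probability at most $1/2$. By (2.3) and (D1), the probability that $Y$ is within distance $d$ of $X$ is at most $mK(n+1)^d/s\le1/4$.

With probability at least $1/4$, neither event occurs. In that case $I(Y,Z)$ misses $X$, so $Y$ and $Z$ share a block by (D3). Using (3.8) and (D2), we obtain
$$\frac14\le\sum_l\mu(B_l)^{1+\tanh t}\le K\left(\frac s{|\Phi|}\right)^{\tanh t}.$$

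Now $1/\tanh t=1+2/(e^{2t}-1)\le1+1/t$, and $s\le5mK(n+1)^d$. Therefore
$$
\begin{aligned}
|\Phi|\le s\,(4K)^{1+1/t}
&\le20K^2m\,\exp\!\Big(34\,tw\ell^2+\frac{\ln(4K)}t\Big)\\
&=20K^2m\,\exp\!\Big(2\ell\sqrt{34\,w\ln(4K)}\Big).
\end{aligned}
$$
Since $2\sqrt{34}<12$, this proves (4.1). □

**Corollary 1.** *Consider a sequence of networks and runs for which $\ln|\Phi|\big/\big(\ln^2(n+1)\ln(4K)\big)\to\infty$. Then $m\ge|\Phi|^{1-o(1)}$.*

**Proof:** Distinct subsets of an antichain generate distinct states, so $w\le\log_2|\Phi|$. Substituting this into (4.1) shows that the logarithm of the denominator is $o(\ln|\Phi|)$. □

The treewidth bound does not depend on the direction of the recursion. Suppose that each state is stored during one time interval, and that the two ends of every transition are stored together at some moment. The successive memory contents then form a path decomposition, so (4.2) applies.

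By Birkhoff's representation theorem, (4.2) also bounds the treewidth of the cover graph of any finite distributive lattice with at least two elements. Here $|\Phi|$ is the size of the lattice, $n$ is its height, and $w$ is the width of its poset of join-irreducible elements.

## 5 Networks on which the layers waste memory

Fix integers $a\ge1$ and $b\ge2$. A *stage* consists of $a$ parallel chains of $b-1$ tests each. A *tower* consists of $b$ stages in series, numbered so that every test of stage $u+1$ precedes every test of stage $u$. The network $P(a,b)$ consists of $a$ towers in parallel. It has $a^2b(b-1)$ tests and width $a^2$. For $b=2$ it is a parallel composition of bucket orders, a family that Koivisto and Parviainen [17] use for a different purpose.

**Theorem 4.** *The network $P(a,b)$ satisfies $m^*\le(2a+1)\,|\Phi|/b^a$.*

**Proof:** A stage has $Q=b^a$ states. A state of a tower consists of the whole stages $1,\dots,u-1$ together with a state of stage $u$, for some $u$. A tower therefore has $T=b(Q-1)+1$ states, and $|\Phi|=T^a$.

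Call a tower state a *junction* if it is a union of whole stages, possibly empty. There are $b+1$ junctions. The *level* of a tower state is the least $u\ge1$ for which it is contained in stages $1,\dots,u$. Each level has $Q-2$ states that are not junctions.

Let $X$ be the set of states of the network in which some tower is at a junction. Since $Q\ge2$, we have $(b+1)Q\le2T$, and thus
$$|X|\le a(b+1)T^{a-1}\le2a|\Phi|/Q.$$
Group the states into *boxes* according to the vector of their $a$ levels. The number of states of a box that lie outside $X$ is
$$(Q-2)^a\le(T/b)^a=|\Phi|/Q.$$

Process the boxes in lexicographic order, and the states within each box by increasing cardinality. Keep the records of $X$ permanently, and discard all other records of a box when that box is finished.

Removing an eligible test either preserves all levels, or lowers the level of one tower and leaves that tower at a junction. Every value required by (2.1) therefore belongs to an earlier state of the current box, or to a state of $X$ in an earlier box. So this is a valid run with $K=1$, and its memory is at most $(2a+1)|\Phi|/Q$. □

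Combining the two bounds answers the question of Section 1.

**Theorem 5.** *For all integers $n$ and $w$ with $1\le w\le n/2$,*
$$\frac{(n/w)^{\lfloor\sqrt w\rfloor/3}}{(2\sqrt w+1)(n+1)}\ \le\ \rho(n,w)\ \le\ 20\,(n+1)^{15\sqrt w}.$$
*In particular, for every $\varepsilon\in(0,1)$ there is a $w_0(\varepsilon)$ such that $\rho(n,w)=n^{\Theta(\sqrt w)}$ for $w_0(\varepsilon)\le w\le n^{1-\varepsilon}$. The implied constants depend only on $\varepsilon$.*

**Proof:** The upper bound follows from (2.2) and (4.2).

For the lower bound, let $a=\lfloor\sqrt w\rfloor$, and let $b$ be the largest integer with $b(b-1)\le n/w$. Then $b\ge2$ and $b^3\ge b(b+1)>n/w$. The network $P(a,b)$ has at most $n$ tests and width at most $w$. By (2.2) and Theorem 4, it satisfies
$$\frac{m_{\rm lay}}{m^*}\ge\frac{b^a}{(2a+1)(n+1)},$$
which gives the stated bound.

If $w\le n^{1-\varepsilon}$ and $w$ is large enough in terms of $\varepsilon$, then $n\ge2w$, and the lower bound is at least $n^{\varepsilon\lfloor\sqrt w\rfloor/3-2}\ge n^{\varepsilon\sqrt w/6}$. □

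By (4.1), the order of the exponent stays the same if the competing run is allowed any fixed work factor $K$.

## 6 Conclusions

We have compared the two-layer storage policy of Rostami et al. with the best policy that evaluates the same recursion with bounded recomputation. For $w_0(\varepsilon)\le w\le n^{1-\varepsilon}$, the largest possible saving is a factor $n^{\Theta(\sqrt w)}$. This factor can be superpolynomial, but it is only $|\Phi|^{o(1)}$ once $|\Phi|=n^{\omega(\log n)}$. On such networks, reducing the memory to $|\Phi|^{1-\delta}$ for a fixed $\delta>0$ requires unbounded recomputation or a step outside our model. Removing states by precedence theorems is one such step.

The results have two limitations. First, the constants are too large for Theorem 3 to be informative on benchmarks with 120 tests. Second, the bounds concern the evaluation of (2.1) and not the complexity of the testing problem itself. The networks $P(a,b)$, for instance, are series-parallel and can be solved in polynomial time by other means [19]. On the other hand, the proofs never use the costs or probabilities, so they apply to every sequencing recursion on the same state graph.

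Two questions remain open. When $w$ is proportional to $n$, we have only located $\ln\rho(n,w)$ between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. We also do not know the correct dependence on $K$ in (4.1) when $K$ grows.

## References

[1] A. J. Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.

[2] J. van den Berg and J. E. Steif. Percolation and the hard-core lattice gas model. *Stochastic Processes and their Applications*, 49(2):179–197, 1994.

[3] B. Bollobás and I. Leader. Compressions and isoperimetric inequalities. *Journal of Combinatorial Theory, Series A*, 56(1):47–62, 1991.

[4] L. S. Chandran and T. Kavitha. The treewidth and pathwidth of hypercubes. *Discrete Mathematics*, 306(3):359–365, 2006.

[5] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *Proceedings of FOCS*, 2022.

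[6] S. Creemers, R. Leus, and M. Lambrecht. Scheduling Markovian PERT networks to maximize the net present value. *Operations Research Letters*, 38(1):51–56, 2010.

[7] J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.

[8] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6(3):695–750, 1996.

[9] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1):161–166, 1950.

[10] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

[11] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1(3):385–393, 1966.

[12] J. Hermon and J. Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. *Annals of Applied Probability*, 33(2), 2023.

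[13] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *Proceedings of STOC*, pages 326–333, 1981.

[14] M. Jerrum, J.-B. Son, P. Tetali, and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability*, 14(4):1741–1765, 2004.

[15] E. P. C. Kao and M. Queyranne. On dynamic programming methods for assembly line balancing. *Operations Research*, 30(2):375–390, 1982.

[16] F. P. Kelly. A remark on search and sequencing problems. *Mathematics of Operations Research*, 7(1):154–157, 1982.

[17] M. Koivisto and P. Parviainen. A space-time tradeoff for permutation problems. In *Proceedings of SODA*, pages 484–492, 2010.

[18] E. L. Lawler. Efficient implementation of dynamic programming algorithms for sequencing problems. Report BW 106/79, Mathematisch Centrum, Amsterdam, 1979.

[19] C. L. Monma and J. B. Sidney. Sequencing with series-parallel precedence constraints. *Mathematics of Operations Research*, 4(3):215–224, 1979.

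[20] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21(4):930–935, 2007. (Uses hypercontractivity on the hypercube to limit partitions that keep nearby points together, as the proof of Theorem 3 does on $\Phi$.)

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[22] S. Rostami, S. Creemers, W. Wei, and R. Leus. Sequential testing of *n*-out-of-*n* systems: Precedence theorems and exact methods. Report KBI_1806, KU Leuven, 2018.

[23] S. Sheffield. Random surfaces. *Astérisque*, 304, 2005.

[24] W. Wei, K. Coolen, and R. Leus. Sequential testing policies for complex systems under precedence constraints. *Expert Systems with Applications*, 40(2):611–620, 2013.
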